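# Condition-free Linear Convergence of BFGS for Logistic, Polynomial and Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

BFGS is a standard solver for generalized linear models, yet its general linear rates require strong convexity or strong self-concordance. For logistic regression, the associated constants can be exponential in the range $R$ of the logits. For losses with a singular Hessian at the minimizer, both assumptions fail. We show that unmodified BFGS needs neither. Our analysis uses one affine-invariant constant $\chi$, which compares the curvature at the end of a chord with the convexity gap at its midpoint. In dimension $d$, with any initial matrix and any Armijo–Wolfe steps, we prove a global linear rate $\exp(-k/M)$ with $M=\chi^5(2d)^{O(d)}$. We also prove the iteration bound $\chi^2(\log(\Omega/\varepsilon))^{O(\log 2d)}$, where the initialization enters only through $\Omega$. Logistic regression has $\chi=O(1+R^2)$, $\ell_p$ regression has $\chi=O(p^2)$, and convex polynomials of degree $p$ have $\chi=O(p^4)$. Finally, BFGS converges linearly on every convex real-analytic function that has a minimizer.

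## 1 Introduction

Statistical software routinely fits generalized linear models with BFGS [12], which learns curvature from gradients alone. Powell [13] proved that the method converges on smooth convex functions with bounded level sets. Explicit global linear rates came much later, under strong convexity [8, 15] and then under strong self-concordance [9]. Recently, Ding et al. [4] obtained sublinear bounds for general smooth convex functions.

These results leave two basic learning problems unexplained. The first is logistic regression. Already for $\log(1+e^{x-R})+\log(1+e^{-x-R})$ on $[-R,R]$, both the condition number and the self-concordance constant are exponential in $R$. Regularized and trust-region Newton methods avoid this cost [5, 11], but they use Hessians. The second is estimation with a singular Hessian, which arises in low signal-to-noise models. There, Jin et al. [10] proved a linear rate for the particular loss $\|Ax-b\|^p$, starting from the exact Hessian. Their proof relies on all error vectors being parallel, and they note that it does not cover general convex problems. *Does classical BFGS converge linearly, at a rate that needs no lower bound on curvature?*

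In this paper, we answer this question affirmatively for a class of losses that contains both examples. The difficulty is that the BFGS matrix remembers curvature from regions that the iterates have left. It can therefore exceed the current Hessian by an arbitrarily large factor, and we never compare the two. We instead show that the matrix is always small on recent displacements. A long period of slow progress then forces a new linearly independent direction on which the matrix is controlled, and there are only $d$ such directions.

**Contributions:**

- **Global Linear Convergence:** We prove a linear rate that depends only on $d$, $\chi$ and the line search parameters (Theorem 3.7).
- **Quasi-polynomial Complexity:** We give a second bound with a much milder dependence on $d$ (Theorem 3.3).
- **Generalized Linear Models:** For logistic, Poisson and exponential losses, both bounds are polynomial in $R$ (Corollary 4.2).
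- **Degenerate Losses:** We obtain linear convergence for $\ell_p$ regression, convex polynomials and all convex analytic functions with a minimizer. A superlinear rate is impossible in this generality (Section 4.2).

### 1.1 Related Work

**Quasi-Newton methods:** Global analyses of BFGS descend from the trace and determinant arguments of Powell [13] and Byrd and Nocedal [3]. We use their argument to show that stepsizes are not small on geometric average. The closest results to ours are [4, 9, 10]. Faster sublinear rates are known for quasi-Newton schemes that change both the update and the step [7]. Our rank argument is an approximate, nonquadratic counterpart of the classical finite termination of BFGS on quadratics [12].

**Condition-free optimization:** Bach [2] introduced the self-concordant-like analysis of the logistic loss that underlies [5, 11]. Our assumption is weaker, and it allows the Hessian to vanish. It is modeled on Markov's inequality for polynomials. We verify it for analytic functions by the Bautin ideal technique; see Françoise and Yomdin [6]. Our volume inequality adapts the log-determinant potential familiar from online learning [1].

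## 2 Setup and BFGS with Line Search

Let $f:\mathbb R^d\to\mathbb R$ be convex and twice continuously differentiable. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $B[v]=v^\top Bv$. Starting from $x_0$ and $B_0\succ0$, BFGS takes the steps $s_k=x_{k+1}-x_k=-t_kB_k^{-1}g_k$ until $g_k=0$. Put

$$y_k=g_{k+1}-g_k,\qquad a_k=-g_k^\top s_k,\qquad b_k=y_k^\top s_k,\qquad \lambda_k=g_k^\top B_k^{-1}g_k=a_k/t_k .$$

For fixed $0<\alpha<\beta<1$, the stepsize $t_k>0$ may be any number satisfying the Armijo–Wolfe conditions

$$f_k-f_{k+1}\ge\alpha a_k,\qquad b_k\ge(1-\beta)a_k. \tag{1}$$

The matrix update, which preserves positive definiteness, is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{B_k[s_k]}+\frac{y_ky_k^\top}{b_k}=B_k-\frac{g_kg_k^\top}{\lambda_k}+\frac{y_ky_k^\top}{b_k}. \tag{2}$$

Cauchy–Schwarz and the standard determinant formula [12] give

$$(g_k^\top v)^2\le\lambda_kB_k[v],\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{b_k}{t_ka_k}\ge\frac{1-\beta}{t_k}. \tag{3}$$

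Throughout, $C$ denotes constants that depend only on $\alpha$ and $\beta$, and $\log_+=\max(\log,0)$.

### 2.1 Markov Losses

**Definition 2.1 (Markov loss).** For $\chi\ge8$, we call $f$ *$\chi$-Markov* on a convex set $S$ if, for all $x,u\in S$,

$$\nabla^2f(x)[u-x]\le\frac\chi8\Big(f(x)+f(u)-2f\big(\tfrac{x+u}2\big)\Big).$$

Sums, positive multiples and affine substitutions preserve this inequality. An empirical risk therefore inherits the constant of its scalar loss, with no dependence on the sample size.

**Assumption 2.2.** The level set $S=\{f\le f_0\}$ is compact, and $f$ is $\chi$-Markov on $S$.

This assumption is in force in Sections 2 and 3. Let $x^*$ be a minimizer and let $\Delta_k=f_k-f(x^*)$, with $\Delta_0>0$. Choose $L$ such that $\nabla^2f\preceq LB_0$ on $S$, and define

$$E=\max_{x\in S}B_0[x-x^*],\qquad \Omega=d\chi(1+L)(1+E/\Delta_0).$$

Our iteration bounds depend on $\Omega$ only through its logarithm.

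### 2.2 Windows, clock, and depth

A *window* $I=[j,k)$ is the set of steps $j,\dots,k-1$. Its hull, gap and accumulated curvature are

$$\mathcal K_I=\operatorname{conv}\{x_j,\dots,x_k\},\qquad \Gamma_I=f_j-\min_{\mathcal K_I}f,\qquad W_I=\sum_{l\in I}\frac{y_ly_l^\top}{b_l}.$$

The next proposition holds however large $B_j$ is. We prove it in Appendix A.

**Proposition 2.3 (Recent displacements).** Let $I=[j,k)$, $l\in I$ and $v\in\mathcal K_I-\mathcal K_I$. Then:

1. $(y_l^\top v)^2/b_l\le\chi\Gamma_I$, $\ |g_l^\top v|\le\chi\Gamma_I$, and $b_l\le\chi(f_l-f_{l+1})/\alpha$.
2. $B_k[v]\le\chi|I|\Gamma_I$.
3. $\Gamma_I\le2(f_j-f_k)+\chi|I|\lambda_k$.

We measure time with a clock that ignores very short steps. Let $\tau=(1-\beta)/e$ and $c=\log(1/(\alpha\tau))\ge1$.

**Definition 2.4 (Clock and depth).** Step $l$ is *good* if $t_l>\tau$. The *clock* and *depth* of $I=[j,k)$ are

$$T(I)=\sum_{l\in I}\log_+\frac{t_l}\tau,\qquad X(I)=\max_{l\in I\text{ good}}\ \log_+\frac{f_j-f_k}{\lambda_l},$$

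with $X(I)=0$ if no step is good. We also write $\sigma(I)=\sum_{l\in I\text{ good}}1/\lambda_l$.

By (1), every good step satisfies

$$0<\log\frac{t_l}\tau\le\log\frac{f_l-f_{l+1}}{\lambda_l}+c. \tag{4}$$

In particular, one step contributes at most $X(I)+c$ to $T(I)$.

## 3 BFGS on Markov Losses

By (3), the clock of the first $k$ steps grows linearly in $k$. Their depth, on the other hand, can be large only if the error is small. It therefore suffices to bound the clock in terms of the depth. We do so twice, and the first bound is used to prove the second. The proofs are in Appendix B.

### 3.1 Volume Inequality and Quasi-polynomial Complexity

Our first lemma limits how often a small value of $\lambda_l$ can be followed by a large decrease of the loss.

**Lemma 3.1 (Volume inequality).** Let $k_0<\dots<k_n\le k_{n+1}$, $J_i=[k_{i-1},k_i)$ and $I=[k_0,k_{n+1})$. Suppose that each of $J_1,\dots,J_n$ contains a good step, and set

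$$D_i=\min_{l\in J_i\text{ good}}f_l-\min_{\mathcal K_{J_{i+1}}}f .$$

There are numbers $1\le N_i\le|I|$ with $\sum_{i=1}^nN_i\le(d+3)|I|$ such that the following holds. If $\rho_i\ge\chi N_i\Gamma_{[k_{i-1},k_{n+1})}$ for $1\le i\le n$, and $\rho=\min_i\rho_i$, then

$$\sum_{i=1}^n\log\Big(1+\frac{D_i^2\sigma(J_i)}{2\rho_i}\Big)\le2n+2d\log\Big(1+\frac{d\chi^2\Gamma_I^2\sigma(I)}\rho\Big).$$

Applying this recursively with $n=8d$ gives the first clock bound and our first complexity result.

**Proposition 3.2 (First clock bound).** With $q=C\log(2d)$, every nonempty window satisfies

$$T(I)\le\chi\sqrt{|I|}\,\big(X(I)+\log|I|+2\big)^q.$$

**Theorem 3.3 (Quasi-polynomial complexity).** For every $\varepsilon\in(0,1)$, we have $\Delta_k\le\varepsilon\Delta_0$ whenever

$$k\ge\chi^2\big(\log(\Omega/\varepsilon)\big)^{C\log(2d)}.$$

### 3.2 Rank and Global Linear Convergence

To reduce the exponent of the logarithm to one, we count the directions on which the BFGS matrix is controlled by curvature observed inside the window. Let $A=2^{11}\chi^2/\alpha$.

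**Definition 3.4 (Rank).** A nonempty window $I=[j,k)$ has *rank at least $r$* if there is an $r$-dimensional subspace $V$ such that $B_k[v]\le(A|I|)^rW_I[v]$ for all $v\in V$.

By (2), $B_{k'}\preceq B_k+W_{[k,k')}$ for $k'\ge k$. Hence every window containing $I$ inherits this property. No window has rank at least $d+1$.

**Lemma 3.5 (Rank increment).** Let $j<z<k$ and $\delta=f_j-f_k$. Suppose that $[j,z)$ has rank at least $r$, and that

$$f_z-f_k\ge\frac\delta2,\qquad\lambda_z\le\frac{\delta}{(A(z-j))^{r+1}},\qquad\lambda_k\le\frac{\delta}{(A(k-j))^{r+1}}.$$

Then $[j,k)$ has rank at least $r+1$.

We show that this configuration appears in any window whose clock is sufficiently large compared with its depth. Induction on the rank then gives the following.

**Proposition 3.6 (Linear clock bound).** With $M=\chi^5(2d)^{Cd}$, every window satisfies

$$T(I)\le|I|/4+M\big(X(I)+1\big).$$

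**Theorem 3.7 (Global linear convergence).** Under Assumption 2.2, for every $B_0\succ0$, every choice of Armijo–Wolfe steps and every $k$,

$$f(x_k)-f(x^*)\le\Omega\,\Delta_0\exp\Big(-\frac{k}{\chi^5(2d)^{Cd}}\Big).$$

## 4 Applications

It remains to compute $\chi$. The proofs of Proposition 4.1 and Theorem 4.3 are in Appendix C.

**Proposition 4.1 (Markov constants).** Let $f$ be convex and let $S$ be compact and convex. For $x,u\in S$, write $\varphi(t)=f(x+t(u-x))$.

1. If $|\varphi'''|\le R\varphi''$ on $[0,1]$ for all $x,u\in S$, one can take $\chi=48(R+2)^2$.
2. If $f$ is a polynomial of degree at most $p$, one can take $\chi=512p^4$.
3. If $f(x)=\sum_i|w_i^\top x-r_i|^p$ with real $p\ge2$, one can take $\chi=700p^2$.
4. If $f$ is real analytic, then $f$ is $\chi$-Markov on $S$ for some finite $\chi$.

### 4.1 Generalized linear models

Consider the risk $f(x)=\frac1n\sum_{i=1}^n\ell_i(w_i^\top x)+\frac\mu2\|x\|^2$, where $\mu\ge0$ and $|\ell_i'''|\le\ell_i''$. This includes the logistic, Poisson and exponential losses. Part 1 of Proposition 4.1 applies with $R=\max_i\max_{x,u\in S}|w_i^\top(x-u)|$, so Theorems 3.3 and 3.7 give the following.

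**Corollary 4.2.** If $S$ is compact, BFGS reaches $\Delta_k\le\varepsilon\Delta_0$ within

$$\min\Big\{(R+2)^4\big(\log(\Omega/\varepsilon)\big)^{C\log(2d)},\ \ (R+2)^{10}(2d)^{Cd}\log(\Omega/\varepsilon)\Big\}$$

iterations. This includes the unregularized case $\mu=0$.

### 4.2 Degenerate losses

For $\ell_p$ regression and convex polynomials, the rate in Theorem 3.7 depends on the problem only through $d$ and $p$. The Hessian at the minimizer may have any rank, and the loss may vanish to different orders in different directions. For analytic losses, we can also remove the compactness assumption.

**Theorem 4.3 (Analytic losses).** Let $f:\mathbb R^d\to\mathbb R$ be convex and real analytic, and suppose that it has a minimizer. For every $x_0$ and $B_0\succ0$, there are $C'<\infty$ and $\varrho<1$ such that every BFGS run satisfying (1) has $\Delta_k\le C'\varrho^k$ for all $k$.

**Remark 4.4 (Sharpness).** For $f(x)=x^4$ on $\mathbb R$, the steps $x_{k+1}=\beta^{1/3}x_k$ satisfy (1) and give $\Delta_k=\beta^{4k/3}\Delta_0$. Thus neither Theorem 3.7 nor Theorem 4.3 can be improved to a superlinear rate.

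## Limitations

The constant in our linear rate grows like $d^{O(d)}$, and Theorem 3.3 is only quasi-polynomial in $d$ and $\log(1/\varepsilon)$ jointly. We do not know whether a fully polynomial bound holds. We have not optimized the powers of $\chi$, and the value of $\chi$ for general analytic functions is not explicit. We count iterations in exact arithmetic rather than line search evaluations. Unregularized logistic regression on separable data has no minimizer and is not covered.

## Conclusion

Classical BFGS converges linearly under an affine-invariant inequality that places no lower bound on curvature. For logistic regression, the resulting bounds are polynomial in the range of the logits. For convex analytic losses, the existence of a minimizer is enough.

## A Proofs for Recent Displacements

*Proof of Proposition 2.3.* Write $\mathcal K=\mathcal K_I$ and $\Gamma=\Gamma_I$. The maximum of $f$ on $\mathcal K$ is $f_j$, so the values of $f$ on $\mathcal K$ differ by at most $\Gamma$. Definition 2.1 gives $\nabla^2f(x)[u-x]\le\chi\Gamma/4$ for $x,u\in\mathcal K$. By the triangle inequality,

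$$\nabla^2f(x)[v]\le\chi\Gamma\qquad(x\in\mathcal K,\ v\in\mathcal K-\mathcal K). \tag{5}$$

**1.** Let $H_l$ be the average Hessian on the segment $[x_l,x_{l+1}]$. Then $y_l=H_ls_l$, and Cauchy–Schwarz gives $y_ly_l^\top/b_l\preceq H_l$. The first claim follows from (5).

For $u\in\mathcal K$, Taylor's theorem and (5) give $0\le f(u)-f_l-g_l^\top(u-x_l)\le\chi\Gamma/2$. Subtracting two such inequalities yields $|g_l^\top v|\le\Gamma+\chi\Gamma/2\le\chi\Gamma$.

By convexity, the window $[l,l+1)$ has gap at most $a_l$. Applying (5) to that window gives $b_l=H_l[s_l]\le\chi a_l$, and (1) gives the third claim.

**2.** The update (2) can be written as

$$B_{l+1}[w]=\min_{\theta\in\mathbb R}B_l[w-\theta s_l]+(y_l^\top w)^2/b_l .$$

Fix $j\le i\le i'\le k$. For $i\le l<i'$, the choice $\theta=1$ gives $B_{l+1}[x_{l+1}-x_i]\le B_l[x_l-x_i]+\chi\Gamma$. For $i'\le l<k$, the choice $\theta=0$ gives $B_{l+1}[x_{i'}-x_i]\le B_l[x_{i'}-x_i]+\chi\Gamma$. Hence $B_k[x_{i'}-x_i]\le\chi|I|\Gamma$. The claim follows because $\mathcal K-\mathcal K$ is the convex hull of the vectors $\pm(x_{i'}-x_i)$.

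**3.** For $u\in\mathcal K$, convexity, (3) and part 2 give

$$f_k-f(u)\le g_k^\top(x_k-u)\le\sqrt{\lambda_k\chi|I|\Gamma}\le\tfrac12\Gamma+\tfrac12\chi|I|\lambda_k .$$

Take $u$ to minimize $f$ on $\mathcal K$, add $f_j-f_k$, and rearrange. ∎

## B Convergence Proofs

### B.1 Proof of the Volume Inequality

*Proof of Lemma 3.1.* Let $\gamma=d/(d+1)$, and define

$$N_i=|J_i|+|J_{i+1}|+\sum_{m=i+2}^n\gamma^{m-i-2}|J_m| .$$

The stated bounds on $N_i$ follow from $\sum_{m\ge0}\gamma^m=d+1$.

Restrict all linear and quadratic forms to the span of $\mathcal K_I-\mathcal K_I$, and let $r\le d$ be its dimension. Use a basis of elements of $\mathcal K_I-\mathcal K_I$ that maximizes the absolute determinant. By Cramer's rule, every element of this set has coordinates in $[-1,1]$. In these coordinates, define

$$P_i=\sum_{l\in J_i\text{ good}}\frac{g_lg_l^\top}{\lambda_l}\quad(i\le n),\qquad G_i=\frac\rho r\,\mathrm{Id}+\sum_{m=i}^n\gamma^{m-i}P_m\quad(i\le n+2).$$

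Fix $i\le n$ and a good $l\in J_i$. Let $u$ minimize $f$ on $\mathcal K_{J_{i+1}}$, and put $v=x_l-u$. By convexity, $g_l^\top v\ge D_i\ge0$. For $i+2\le m'\le n$, summing (2) and using $B_{k_{m'}}\succ0$ and Proposition 2.3 gives

$$\sum_{m=i+2}^{m'}P_m[v]\le B_{k_{i+1}}[v]+W_{[k_{i+1},k_{m'})}[v]\le\chi\Gamma_{[k_{i-1},k_{n+1})}\sum_{m=i}^{m'}|J_m| .$$

Summation by parts yields $G_{i+2}[v]\le\rho+\chi N_i\Gamma_{[k_{i-1},k_{n+1})}\le2\rho_i$. Cauchy–Schwarz then gives $g_l^\top G_{i+2}^{-1}g_l\ge D_i^2/(2\rho_i)$.

Since $G_i\succeq\gamma^2(P_i+G_{i+2})$ and $\gamma^{2r}\ge e^{-2}$, we obtain

$$\frac{\det G_i}{\det G_{i+2}}\ge e^{-2}\big(1+\operatorname{tr}(G_{i+2}^{-1}P_i)\big)\ge e^{-2}\Big(1+\frac{D_i^2\sigma(J_i)}{2\rho_i}\Big).$$

The product of the left sides over $i\le n$ equals $\det G_1\det G_2/(\rho/r)^{2r}$. By Proposition 2.3, $\operatorname{tr}\sum_mP_m\le r\chi^2\Gamma_I^2\sigma(I)$. The AM–GM inequality therefore bounds this product by $(1+r\chi^2\Gamma_I^2\sigma(I)/\rho)^{2r}$. Taking logarithms completes the proof. ∎

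### B.2 Proof of the First Clock Bound

*Proof of Proposition 3.2.* We may assume that $I$ contains a good step. Write $N=|I|$ and $X=X(I)$. For windows $J\subseteq I$, define $\Theta(J)=\Gamma_J\sigma(J)/(\chi N)$, which is monotone under inclusion. Set

$$\theta_0=400d\chi,\quad\theta_{m+1}=\theta_m^{10/9},\qquad\nu_0=\big\lceil\sqrt{e^c\theta_0\chi N}\,\big\rceil,\quad\nu_{m+1}=(8d+1)\nu_m .$$

We claim that $\Theta(J)\ge\theta_m$ whenever $J$ has at least $\nu_m$ good steps.

By (4), the values $\lambda_l$ at the good steps of $J$ sum to at most $e^c\Gamma_J$. For $m=0$, Cauchy–Schwarz therefore gives $\sigma(J)\ge\nu_0^2e^{-c}/\Gamma_J$, as required.

Now suppose that $J$ has at least $\nu_{m+1}$ good steps, and write $\Theta=\Theta(J)\ge\theta_m$. Split $J$ into $8d+1$ windows $J_i$, each with at least $\nu_m$ good steps. Apply Lemma 3.1 with $n=8d$ and $\rho_i=\chi N\Gamma_J$. For some $i\le n$,

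$$\frac{D_i^2\sigma(J_i)}{2\chi N\Gamma_J}\le e^2(1+d\chi^2\Theta)^{1/4}.$$

The induction hypothesis gives

$$\sigma(J_i)\ge\frac{\theta_m\chi N}{\Gamma_J},\qquad D_i\ge\Gamma_{J_{i+1}}\ge\frac{\theta_m\chi N}{\sigma(J)}=\frac{\theta_m\Gamma_J}\Theta .$$

Hence $\theta_m^3\le2e^2(2d\chi^2)^{1/4}\Theta^{9/4}\le\theta_m^{1/2}\Theta^{9/4}$, which proves the claim.

Let $I^\circ$ consist of the steps of $I$ before its last good step, and let $\delta$ be the decrease of $f$ over $I$. Proposition 2.3 and (4) give $\Gamma_{I^\circ}\le(2+\chi Ne^c)\delta$. Also $\sigma(I^\circ)\le Ne^X/\delta$, so $\Theta(I^\circ)\le2Ne^{X+c}$.

Since $\log\theta_m\ge(10/9)^m$, we have $\theta_m>\Theta(I^\circ)$ for some $m\le C\log(X+\log N+2)$. For this $m$, the window $I$ has at most $\nu_m$ good steps. Thus

$$T(I)\le(X+c)\,\nu_0\,(8d+1)^m .$$

As $\nu_0\le C\chi\sqrt{dN}$, this has the stated form. ∎

### B.3 Proof of the Rank Increment

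*Proof of Lemma 3.5.* Write $n'=z-j$, $n=k-j$, $W'=W_{[j,z)}$, $W=W_{[j,k)}$ and $\Lambda=(An')^r$. Let $V$ witness the rank of $[j,z)$. For $u\in V$, we have $B_z[u]\le\Lambda W'[u]$, and hence $B_k[u]\le\Lambda W[u]$ by (2).

Proposition 2.3 gives $\Gamma_{[j,k)}\le3\delta$. For $v=x_k-x_z$, it then gives

$$W'[v]\le3\chi n'\delta,\qquad W[v]\le3\chi n\delta,\qquad B_k[v]\le3\chi n\delta .$$

We claim that

$$W[v-u]>\frac{\alpha\delta}{64\chi}\qquad\text{for all }u\in V. \tag{6}$$

Suppose that (6) fails for some $u$. Then $W'[u]\le8\chi n'\delta$ and $W[u]\le8\chi n\delta$. By (3) and the hypotheses on $\lambda_z$ and $\lambda_k$, each of $|g_z^\top u|$, $|g_k^\top u|$ and $|g_k^\top v|$ is at most $\delta\sqrt{8\chi/A}\le\delta/16$. Convexity gives $-g_z^\top v\ge\delta/2$, so

$$(g_k-g_z)^\top(v-u)\ge5\delta/16 .$$

However, $g_k-g_z=\sum_{l=z}^{k-1}y_l$ and $\sum_{l=z}^{k-1}b_l\le\chi\delta/\alpha$. By Cauchy–Schwarz, the same quantity is at most $\sqrt{(\chi\delta/\alpha)W[v-u]}\le\delta/8$. This contradiction proves (6). In particular, $v\notin V$.

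For $w=\mu v+u$ with $u\in V$, (6) gives $\mu^2\delta\le(64\chi/\alpha)W[w]$. Therefore

$$B_k[w]\le2\mu^2B_k[v]+2\Lambda W[u]\le4\Lambda W[w]+18\Lambda\chi n\mu^2\delta\le\Lambda An\,W[w].$$

Since $\Lambda An\le(An)^{r+1}$, the subspace $V\oplus\mathbb Rv$ witnesses rank at least $r+1$. ∎

### B.4 Proof of the Linear Clock Bound

*Proof of Proposition 3.6.* Let $K$ be sufficiently large in terms of $\alpha$ and $\beta$. Until the last line of the proof, the constants $C$ do not depend on $K$. For $0\le r\le d+1$, set

$$\xi=Kd\log\chi,\qquad\kappa_r=\tfrac14\,8^{r-d-1},\qquad M_r=\chi^4\xi^{Kd+5r}.$$

We will use the bounds

$$\log A\le\xi,\qquad1/\kappa_r\le\xi^d,\qquad\log(M_{d+1}/\kappa_0)\le\xi^2,\qquad q\le Cd. \tag{7}$$

We prove by induction on $r$ that

$$T(I)\ge\kappa_r|I|+M_r(X(I)+1)\quad\Longrightarrow\quad I\text{ has rank at least }r. \tag{8}$$

The case $r=0$ is trivial. Assume (8) for some $r\le d$, and let $I$ satisfy its hypothesis for $r+1$. Write $X=X(I)$, $\kappa=\kappa_{r+1}$ and $m=\xi^4M_r$, so that $M_{r+1}\ge4cm$. Let $l_-$ and $l_+$ be the first and last good steps of $I$.

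**1. Choice of the right endpoint.** Among the good steps of $I$, let $k$ maximize

$$T([l_-,k))-\kappa(k-l_-)-m\log\lambda_k .$$

For every good $l\in[l_-,k]$, this gives

$$T([l,k))\ge\kappa(k-l)+m\log(\lambda_k/\lambda_l). \tag{9}$$

By (4), both the clock of step $l_+$ and $\log(\lambda_{l_+}/\lambda_k)$ are at most $X+c$. Comparing $k$ with $l_+$ therefore yields

$$T([l_-,k))-\kappa(k-l_-)\ge M_{r+1}(X+1)-(m+1)(X+c)\ge m(X+1). \tag{10}$$

**2. Choice of the left endpoint.** For $l_-\le l\le k$, define $h_l=\log_+((f_l-f_k)/\lambda_k)$, with $h_k=0$. This sequence is nonincreasing and at most $X$. Let $j$ be the largest good index in $[l_-,k]$ such that

$$U:=T([j,k))-\tfrac\kappa2(k-j)\ge m(h_j+1).$$

It exists by (10), and $j<k$. Write $h=h_j$.

For good $l\in(j,k)$, the maximality of $j$ and (9) give $\frac\kappa2(k-l)+m\log(\lambda_k/\lambda_l)<m(h_l+1)$. Moreover, $\log(\lambda_l/\lambda_k)\le h_l+c$ by (4). Hence, for these $l$,

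$$\lambda_l\ge\lambda_ke^{-h_l-1},\qquad k-l\le\frac{4cm}\kappa(h_l+1)\le e^{\xi^2}(h_l+1). \tag{11}$$

By (4) and (9), step $j$ has clock at most $h+c+U/m$. Let $k_0$ be the next good index after $j$, and let $N=k-k_0$. Then

$$T([k_0,k))\ge\tfrac\kappa2N+(1-\tfrac1m)U-h-c\ge\tfrac\kappa2N+\tfrac m2(h+1). \tag{12}$$

**3. Splitting into blocks.** As long as $h_{k_{i-1}}>\xi^4$, put $\delta_i=f_{k_{i-1}}-f_k$, and let $k_i$ be the first good index in $(k_{i-1},k]$ with $f_{k_i}-f_k<\delta_i/2$. Stop at the first $n$ with $h_{k_n}\le\xi^4$. Then $n\le2h$. Set $k_{n+1}=k$ and $J_i=[k_{i-1},k_i)$.

By (11), the last block $J_{n+1}$ has depth at most $2\xi^4+1$ and length at most $m\xi^{d+5}$. Proposition 3.2 bounds its clock by $\chi\sqrt m\,\xi^{Cd}$, which is at most $m/4$ for large $K$. Thus (12) gives $n\ge1$ and

$$\sum_{i=1}^nT(J_i)\ge\tfrac\kappa2N+\tfrac m4(h+1). \tag{13}$$

For $l=k_{i-1}$ with $i\le n$, we have $h_l>\xi^4$. By (7) and (11),

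$$(d+1)\log(A(k-l))\le\xi\big(\xi+\xi^2+\log(h_l+1)\big)\le h_l .$$

Together with Proposition 2.3, this shows that

$$\lambda_k\le\frac{\delta_i}{(A(k-k_{i-1}))^{d+1}},\qquad\Gamma_{[k_{i-1},k)}\le3\delta_i\qquad(i\le n). \tag{14}$$

**4. Finding a slow block.** For $i\le n$, let $X_i=\max_{l\in J_i\text{ good}}\log_+(\delta_i/\lambda_l)$. We apply Lemma 3.1 with $\rho_i=3\chi N_i\delta_i$, which (14) permits.

Every good $l\in J_i$ has $f_l-f_k\ge\delta_i/2$, while $f_{k_{i+1}}-f_k\le\delta_i/4$. Thus $D_i\ge\delta_i/4$, and

$$X_i\le\log\Big(1+\frac{D_i^2\sigma(J_i)}{2\rho_i}\Big)+\log(96\chi N_i).$$

By (11) and (14), we have $\sigma([k_0,k))\le Ne^{h+1}/\lambda_k$, $\ \Gamma_{[k_0,k)}\le3e^h\lambda_k$ and $\rho\ge3\chi\lambda_k$. The lemma and the concavity of the logarithm give

$$\sum_{i=1}^n(X_i+1)\le3n+n\log\frac{96\chi(d+3)N}n+2d\log\big(1+3d\chi Ne^{3h+1}\big).$$

Let $\eta=\kappa/(24M_r)$, so that $\log(1/\eta)\le\xi^2$. Apply $u\log(N/u)\le\eta N+u\log(1/\eta)$ with $u=n$ and with $u=2d$. The right side above is then at most $2\eta N+C\xi^3(h+1)$. For large $K$, it follows that

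$$3M_r\sum_{i=1}^n(X_i+1)\le\tfrac\kappa4N+\tfrac m4(h+1).$$

Comparing with (13), we find an $i\le n$ such that

$$T(J_i)\ge\tfrac\kappa4|J_i|+3M_r(X_i+1). \tag{15}$$

**5. Increasing the rank.** Write $\ell=|J_i|$. Let $z$ be the last good step of $J_i$ with $\lambda_z\le\delta_i/(A\ell)^{r+1}$. Let $J''$ be the part of $J_i$ after $z$, or all of $J_i$ if there is no such step. Then $X(J'')\le(d+1)\log(A\ell)$. Using Proposition 3.2, (7) and $\log\ell\le4q\,\ell^{1/(4q)}$, we get for large $K$

$$T(J'')\le\chi\xi^{3q}\ell^{3/4}\le\kappa_r\ell+\chi^4\xi^{12q}\kappa_r^{-3}\le\kappa_r\ell+M_r .$$

Since $\kappa/4=2\kappa_r$, (15) shows that $z$ exists. Step $z$ has clock at most $X_i+c$. The window $J'=[k_{i-1},z)$ has depth at most $X_i$, so

$$T(J')\ge\kappa_r\ell+3M_r(X_i+1)-M_r-X_i-c\ge\kappa_r|J'|+M_r(X(J')+1).$$

Hence $J'$ is nonempty, and it has rank at least $r$ by the induction hypothesis. The triple $k_{i-1}<z<k$ now satisfies the hypotheses of Lemma 3.5, by the construction of $J_i$, the choice of $z$, and (14). Therefore $[k_{i-1},k)$ has rank at least $r+1$, and so does $I$. This proves (8).

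No window has rank at least $d+1$, so $T(I)<|I|/4+M_{d+1}(X(I)+1)$ for every $I$. Finally, $(\log\chi)^s\le s^s\chi$ for $s\ge1$, which gives $M_{d+1}\le\chi^5(2d)^{Cd}$. ∎

### B.5 Proof of the Convergence Theorems

Let $k\ge1$ with $\Delta_k>0$, and put $I=[0,k)$. As in Appendix A, $y_ly_l^\top/b_l\preceq H_l\preceq LB_0$. Since $y_ly_l^\top$ has rank one, (2) gives $\operatorname{tr}(B_0^{-1}B_k)\le d+kL$. By (3) and AM–GM,

$$T(I)\ge\sum_{l<k}\log\frac{t_l}\tau\ge k-d\log\Big(1+\frac{kL}d\Big)\ge\frac{3k}4-d\log\Omega. \tag{16}$$

The last step uses $1+kL/d\le(1+4L)(1+k/(4d))$.

For $l<k$, (2) and the bound (5), applied to $S$ in place of $\mathcal K$, give $B_l[x_l-x^*]\le E+\chi k\Delta_0$. Also $g_l^\top(x_l-x^*)\ge\Delta_k$. Hence $\lambda_l\ge\Delta_k^2/(E+\chi k\Delta_0)$ by (3), and

$$X(I)\le2\log(\Delta_0/\Delta_k)+\log\Omega+\log k. \tag{17}$$

*Proof of Theorem 3.7.* Combine (16), (17) and Proposition 3.6, and use $M\log k\le k/4+M\log(4M)$. This gives

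$$\frac k4\le2M\log\frac{\Delta_0}{\Delta_k}+(M+d)\log\Omega+M\log(4eM).$$

Since $\log(4eM)\le Cd\log\Omega$, we obtain $k\le CdM\log(\Omega\Delta_0/\Delta_k)$. Rearranging and enlarging $C$ proves the theorem. ∎

*Proof of Theorem 3.3.* Suppose that $\Delta_k>\varepsilon\Delta_0$, and let $\mathcal L=\log(\Omega/\varepsilon)\ge\log(8d)$. By (16), (17) and Proposition 3.2, either $k\le4d\mathcal L$ or

$$k\le4\chi^2(2\mathcal L+2\log k+2)^{2q}.$$

In the second case, taking logarithms and using $q\le C\mathcal L$ gives $\log k\le C\mathcal L\log(2\mathcal L+2\log k+2)$. Hence $\log k\le C\mathcal L^2$, which we substitute back. In both cases, $k<\chi^2\mathcal L^{C\log(2d)}$. ∎

## C Proofs for the Applications

*Proof of Proposition 4.1.* Integration by parts gives

$$\varphi(0)+\varphi(1)-2\varphi(\tfrac12)=\int_0^1\min(t,1-t)\,\varphi''(t)\,dt=:Q .$$

We must show that $\varphi''(0)\le\chi Q/8$.

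**1.** On $[0,1/(R+2)]$, we have $\varphi''(t)\ge e^{-Rt}\varphi''(0)\ge\varphi''(0)/e$. Hence $Q\ge\varphi''(0)/(2e(R+2)^2)$.

**2.** Markov's inequality states that $\max_{[0,1]}|P'|\le2p^2\max_{[0,1]}|P|$ for polynomials $P$ of degree at most $p$. Thus the nonnegative polynomial $\varphi''$ is at least half its maximum on a subinterval of length $1/(4p^2)$. The weight $\min(t,1-t)$ has integral at least $1/(32p^4)$ over that subinterval, so $Q\ge\varphi''(0)/(64p^4)$.

**3.** It suffices to treat one summand, for which $\varphi''(t)$ is a multiple of $|z+tv|^{p-2}$ with $z,v\in\mathbb R$. If $|v|\le4|z|$, then $\varphi''(t)\ge\varphi''(0)/e$ on $[0,1/(4p)]$, so $Q\ge\varphi''(0)/(32ep^2)$. Otherwise $\varphi''(t)\ge\varphi''(0)$ on $[1/2,1]$, so $Q\ge\varphi''(0)/8$.

**4.** Write $\theta=(x,u)$ and $F(\theta,t)=\varphi''(t)\ge0$. This function is jointly analytic. By compactness, it suffices to prove the inequality near each $\theta_0\in S\times S$.

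Expand $F=\sum_{i\ge0}c_i(\theta)t^i$ near $(\theta_0,0)$. The local ring of analytic germs at this point is Noetherian, so the ideal $\mathfrak a$ generated by all the $c_i$ is generated by $c_0,\dots,c_n$ for some $n$. Write

$$F=\sum_{i\le n}c_i(\theta)t^i+t^{n+1}F_1 .$$

The germ $F_1$ belongs to $\mathfrak a+(t^m)$ for every $m$. By Krull's intersection theorem, $F_1\in\mathfrak a$. Hence $|F_1|\le K_1\sum_{i\le n}|c_i(\theta)|$ near $(\theta_0,0)$, for some $K_1$.

By equivalence of norms, there is $\gamma_n>0$ such that $\int_0^1z\,|\sum_{i\le n}v_iz^i|\,dz\ge\gamma_n\sum_i|v_i|$ for all $v\in\mathbb R^{n+1}$. For a sufficiently small fixed $\delta\le1/2$ and all $\theta$ near $\theta_0$, it follows that

$$Q\ge\delta^2\int_0^1zF(\theta,\delta z)\,dz\ge\delta^2(\gamma_n-K_1\delta)\sum_{i\le n}|c_i(\theta)|\delta^i\ge\frac{\gamma_n\delta^2}2\,\varphi''(0).\qquad∎$$

*Proof of Theorem 4.3.* We may assume that $x_0$ is not a minimizer. If two points minimize $f$, then $f$ is constant on the segment between them, and by analyticity on the whole line through them. The minimizers therefore form an affine subspace $x^*+\mathcal N$.

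A finite convex function that is constant on a line is constant on all parallel lines [14, Theorem 8.6]. Hence $f=\tilde f\circ\pi$, where $\pi$ is a surjective linear map with kernel $\mathcal N$. The function $\tilde f$ is convex and analytic, and it has a unique minimizer. Its level sets are therefore compact [14, Corollary 8.7.1].

The inverse form of (2) is

$$B_{k+1}^{-1}=\Big(\mathrm{Id}-\frac{s_ky_k^\top}{b_k}\Big)B_k^{-1}\Big(\mathrm{Id}-\frac{y_ks_k^\top}{b_k}\Big)+\frac{s_ks_k^\top}{b_k}.$$

Multiply by $\pi$ on the left and by $\pi^\top$ on the right, and use $g_k=\pi^\top\nabla\tilde f(\pi x_k)$. This shows that $(\pi x_k)$ is a BFGS run for $\tilde f$ with inverse matrices $\pi B_k^{-1}\pi^\top$. The function values and the numbers $t_k$, $a_k$, $b_k$ are unchanged, so (1) still holds. Proposition 4.1 and Theorem 3.7, applied to $\tilde f$, complete the proof. ∎
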